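# Separating GNN Explanations from Edge Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge gradients explain the prediction of a graph neural network (GNN) in a single backward pass, so it is valuable to know which other explainers reduce to them. He, Rafiey, Mishne and Wang showed that occlusion does, provided that the GNN is linear and each layer is masked separately. We determine how far this equivalence extends, over all explainers that are linear, treat edges alike, and respect the sign of the gradient. In the *layerwise* setting, every such explainer is a multiple of the edge gradient. At the *input level*, they fall into exactly three types, represented by gradients, occlusion, and the Shapley value. On a linear GNN with $L\ge9$ layers, the Weisfeiler–Leman dimension needed to compute their scores is respectively $1$, $2$, and $\Theta(L)$. For the last two types, no message-passing rule guarantees any positive cosine similarity with the explanation. These bounds are unconditional. In running time, the three types are respectively linear, equivalent to counting cycles, and W[1]-hard.

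## 1 Introduction

Many post-hoc explainers for GNNs score an edge by evaluating the network on perturbed graphs. This can take one forward pass per edge, or one per subset of edges, whereas backpropagation scores all edges at once. He et al. [12] gave evidence that the extra work often buys little. In particular, they proved that layerwise occlusion equals the layerwise edge gradient for linear GNNs.

One would like to extend this result to other explainers, and to the more common input-level setting, where one mask is shared by all layers. Exact agreement with the gradient is too much to expect there, since a walk can cross the same edge twice. Still, a corrected propagation rule might recover the scores, or at least correlate with them. We settle this question for every explainer satisfying three standard axioms. We make four contributions:

1. We show that the layerwise equivalence holds for all such explainers. At the input level, message passing computes all of them up to depth four, and this depth is sharp (Sections 4.1 and 4.2).
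2. We prove that in deeper networks the expressive power needed to compute an explainer has only three possible growth rates: $1$, $2$, and $\Theta(L)$. Only multiples of the gradient attain the first (Section 4.3).
3. We show that the lower bounds hold even for approximation in cosine similarity, the measure used in [12]. We also give bounds for randomized message passing and for running time (Sections 4.3 and 4.4).
4. We apply the classification to EiG-Search, GNNExplainer, GNN-LRP, and GOAt (Section 5).

The results give a converse to [12]. On deep linear GNNs, an explainer in this class can be computed by message passing only if it already is the gradient, up to scale.

## 2 Related Works

*Equivalences between explainers* were established by Ancona et al. [2] for feedforward networks and by He et al. [12] for GNNs. The latter is our starting point, and we use its decomposition of the output into walks.

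*The cost of explanation* has mostly been studied one method at a time. SHAP scores are #P-hard for simple models [26]. Muschalik et al. [20] compute exact Shapley values of GNNs in time exponential in the receptive field, and Feng et al. [9] compute exact Integrated Gradients for polynomial GNNs. Sandrock et al. [22] classify sufficient-reason and counterfactual queries for fixed nonlinear GNNs. Martens et al. [19] give evidence that the diagonal of a Hessian costs more than a gradient. Our results cover an infinite class of attribution methods at once, on linear networks.

*Expressivity* research has shown that deleting edges lets a GNN distinguish graphs that message passing cannot [3], and has bounded the power of node-based variants [10]. We ask what power is necessary to compute or approximate a prescribed explanation.

Several tools are borrowed. Lemma 3.2 combines the integral representation of cost-sharing rules [11] with the exchangeability argument for semivalues [8]. Isolating one term in a combination of pattern counts follows the approach of [6, 15, 21]. We use the parity instances of Cai, Fürer and Immerman [4], with the treewidth argument of Dawar and Richerby [7]. Loukas [16] applied communication lower bounds to GNNs. The new ingredients are two constructions that turn any departure from the gradient into a count of cycles or of solutions to a constraint problem.

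## 3 Preliminaries

### 3.1 Graph Neural Networks

An *input* consists of a directed graph $G=(V,E)$ without loops or parallel edges, node features $x$, and a target node $v$. We write $A$ for the adjacency matrix and $m=|V|+|E|$.

We study the sum-aggregated linear GNN of [12] with $L$ layers. Replacing $x_u$ by $W^{(L)}\cdots W^{(1)}x_u$, we may assume that features are scalars and all weights are $1$. Under an edge mask $\omega\in[0,1]^E$, the output is

$$f(\omega)=\sum_{\pi}x_\pi\prod_{e\in E}\omega_e^{\mu_e(\pi)}.$$

Here $\pi$ ranges over walks of length $L$ ending at $v$, $x_\pi$ is the feature of the first node of $\pi$, and $\mu_e(\pi)$ is the number of times $\pi$ crosses $e$. The edge gradient is $\mathrm{Grad}_e=\partial_ef(\mathbf 1)=\sum_\pi\mu_e(\pi)x_\pi$. In the layerwise setting, each edge instead has a separate variable in each layer.

Since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, a ReLU network of width two computes the same $f$. All our lower bounds therefore hold for ReLU GNNs as well.

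### 3.2 Explanation Methods

**Definition 3.1.** An *explainer* $h$ assigns a score $h_e(f)$ to each variable $e$ of each continuously differentiable $f:[0,1]^E\to\mathbb R$, for every finite set $E$, subject to three axioms.

- *Linearity.* $h_e(f)$ is linear in $f$, with the normalization $h_e(\omega_e)=1$.
- *Anonymity.* Renaming variables, or adding variables on which $f$ does not depend, leaves the existing scores unchanged.
- *Sign.* If $\partial_ef\ge0$ everywhere, then $h_e(f)\ge0$.

The last axiom is the analogue for scores of the sign-following behavior studied in [12, §4.2].

**Lemma 3.2.** *For every explainer $h$ there is a random pair $(T,\nu)$, consisting of a number in $[0,1]$ and a probability distribution on $[0,1]$, such that*

$$h_e(f)=\mathbb E[\partial_ef(\omega)].$$

*Here $\omega_e=T$, and given $(T,\nu)$ the other coordinates are independent samples from $\nu$. The law of $(T,\nu)$ is unique, and every law defines an explainer.*

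All proofs appear in Appendix A. The lemma sorts explainers into three exhaustive classes.

**Definition 3.3.** An explainer has

- *gradient type* if, almost surely, $\nu$ is a point mass $\delta_S$ with $S\in\{0,T\}$;
- *occlusion type* if $\nu$ is almost surely a point mass $\delta_S$, but $S\notin\{0,T\}$ with positive probability;
- *Shapley type* if, with positive probability, $\nu$ is not a point mass.

| Explainer | $T$ | $\nu$ | Type |
|---|---|---|---|
| Edge Gradients | $1$ | $\delta_1$ | gradient |
| Integrated Gradients [25] | uniform | $\delta_T$ | gradient |
| Occlusion | uniform | $\delta_1$ | occlusion |
| EiG-Search score [18], baseline $w\in[0,1)$ | uniform on $[w,1]$ | $\delta_1$ | occlusion |
| Banzhaf value | uniform | Bernoulli$(1/2)$ | Shapley |
| Shapley value | uniform | Bernoulli$(Q)$, $Q$ uniform and independent of $T$ | Shapley |

Let $M_j=\int t^j\,d\nu(t)$. On the linear GNN, Lemma 3.2 gives

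$$h_e=\sum_{\pi\ni e}x_\pi\,\mathbb E\Big[\mu_e(\pi)\,T^{\mu_e(\pi)-1}\prod_{e'\ne e}M_{\mu_{e'}(\pi)}\Big].\tag{1}$$

### 3.3 The Order of an Attribution Method

We measure expressive power by the Weisfeiler–Leman (WL) hierarchy. Label each node by its feature and by whether it is the target. Two edges, possibly in different inputs, are *$k$-equivalent* if their pairs of endpoints satisfy the same formulas of counting logic with $k+1$ variables. This is the equivalence computed by $k$-dimensional WL [4]. Our $k=2$ is often called 3-WL in the GNN literature.

For $k=1$ the test is color refinement, with neighbors distinguished by edge direction. Two edges are 1-equivalent when the inputs have the same color counts, corresponding endpoints have the same colors, and both edges or neither have a reverse edge.

An *attribution method* is any map from inputs to edge scores; it need not satisfy the axioms. Its *order* is the least $k\ge1$ for which $k$-equivalent edges always receive equal scores. Any deterministic rule that passes messages forward and backward without node identifiers has order 1, whatever its update functions and number of rounds. We write $\mathrm{ord}_L(h)$ for the order of the input-level scores of $h$ at depth $L$.

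## 4 Separating Gradients and Perturbation-based Explanations

We begin with two settings in which every explainer is cheap, and then turn to the general case.

### 4.1 Layerwise Explanations

**Proposition 4.1.** *In the layerwise setting, every explainer satisfies $h=\mathbb E[M_1^{L-1}]\cdot\mathrm{Grad}$ on $L$-layer linear GNNs.*

For Occlusion the constant is 1, which recovers the equivalence of [12, §4.3].

### 4.2 Shallow Networks

From now on, masks are at the input level.

**Proposition 4.2.** *For $L\le4$, every explainer has order 1, and all of its scores can be computed in $O(m)$ time. For $L=5$, Occlusion does not have order 1.*

### 4.3 Input-level Explanations

Our main result classifies all explainers in deeper networks.

**Theorem 4.3.** *There is an absolute constant $\alpha>0$ such that, for every explainer $h$ and every $L\ge9$:*

1. *If $h$ has gradient type, then $h=\mathbb E[S^{L-1}]\cdot\mathrm{Grad}$ and $\mathrm{ord}_L(h)=1$.*
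2. *If $h$ has occlusion type, then $\mathrm{ord}_L(h)=2$.*
3. *If $h$ has Shapley type, then $\max(2,\alpha L)\le\mathrm{ord}_L(h)\le L$.*

In particular, no explainer has an order that settles at 3 or grows like $\sqrt L$. The reason lies in which repetitions an explainer can detect. Perturbing only the scored edge detects walks that return to that edge, and so counts cycles. Independent noise on the other edges, however small, detects returns to all edges simultaneously. This lets a single walk check a whole system of constraints.

The lower bounds persist under very weak approximation.

**Theorem 4.4.** *Let $L\ge9$ and let $h$ have occlusion or Shapley type. Let $k=1$ or, for Shapley type, let $k$ be any positive integer below $\alpha L$. For every $\varepsilon>0$ there are two inputs, with $h\neq0$ on both, such that every attribution method $g$ of order at most $k$ satisfies*

$$\langle g,h\rangle\le\varepsilon\,\|g\|_2\,\|h\|_2$$

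*on at least one of them.*

These inputs combine positive and negative evidence. For Occlusion this is necessary, because nonnegative features give $\mathrm{Occ}_e\le\mathrm{Grad}_e\le\lceil L/2\rceil\,\mathrm{Occ}_e$ for every edge.

### 4.4 Randomization and Running Time

Node identifiers and randomness allow message passing to escape the WL hierarchy. The separation survives them, even if we ask only for the *positive mask* $\{e:h_e>0\}$. For gradients, this mask is the Positive Gradients baseline of [12].

Suppose that each node has a unique identifier, shared randomness, and unlimited computing power, and initially knows its label and incident edges. In each round it may send $\beta$ bits to each in- or out-neighbor. At the end, it reports which of its outgoing edges are in the mask.

**Theorem 4.5.** *Fix $L\ge12$ and an explainer of occlusion or Shapley type. Suppose an $R$-round algorithm finds its positive mask with probability at least $2/3$ on all inputs with at most $n$ nodes and $O(\log n)$-bit integer features. Then $R\beta=\Omega(n)$.*

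For gradient type, backpropagation achieves $R\beta=O(\log n)$.

Finally, we consider sequential algorithms. Call a digraph *$s$-layered* if its nodes are partitioned into $V_0,\dots,V_{s-1}$ and every edge goes from some $V_i$ to $V_{i+1\bmod s}$. The problem $\mathrm{Cycles}_s$ asks for the number $\gamma_a$ of $s$-cycles through each $a\in V_0$. In parts 1 and 2 below, $h$ and $L$ are fixed and we count arithmetic operations, including square roots.

**Theorem 4.6.**

1. *For gradient type, all scores can be computed in $O(m)$ time.*
2. *For occlusion type, computing all scores reduces in linear time to the problems $\mathrm{Cycles}_s$ with $s\le L$, and hence takes $O(m^2)$ time. Conversely, for $s\ge2$, $\mathrm{Cycles}_s$ reduces in linear time to computing the scores at any depth $L\ge2s+4$. The positive mask alone determines which $\gamma_a$ are nonzero.*
3. *For Shapley type, deciding whether a given edge has a positive score is W[1]-hard with parameter $L$.*

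It has been conjectured that no exponent below 2 suffices to detect directed cycles of every fixed length [1]. Part 2 does not assume this. It shows that the best exponent valid at all depths is the same for every occlusion-type explainer, and equals that of cycle counting.

## 5 Consequences for Other Methods

### 5.1 Search-based: EiG-Search

He et al. identify the EiG-Search score at baseline $0$ with Occlusion. As the baseline $w$ tends to $1$, the score tends to the gradient. Nevertheless, it has occlusion type for every $w<1$, so the lower bounds apply at every such baseline.

### 5.2 Perturbation-based: GNNExplainer

GNNExplainer [27] is not linear in $f$, so it is not an explainer in our sense. When run by gradient descent from a constant mask, however, it has order 1, since each step is a forward pass, a backward pass, and an edgewise update. By Theorem 4.4, no number of steps or choice of its regularization weights guarantees correlation with Occlusion or the Shapley value.

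### 5.3 Decomposition-based: GNN-LRP and GOAt

Edge scores obtained by GNN-LRP propagation [23] also have order 1. He et al. [12, §5.3] write GOAt [17] as a sum of walk scores, each divided by its number of distinct factors, and suggest computing it with LRP algorithms.

Whether propagation suffices depends on how factors are counted. If copies of an edge in different layers are distinct, then on a linear GNN the divisor is constant and the result is a scaled gradient. If they count once, a walk with $d$ distinct edges gives each of them the share $1/(d+b)$, where $b$ is the fixed number of non-edge factors. Since

$$\frac1{d+b}=\int_0^1q^{d-1}q^b\,dq,$$

this is a positive multiple of (1) with $T$ uniform and $\nu=\mathrm{Bernoulli}(Q)$, for an independent $Q$ with density proportional to $q^b$. That version has Shapley type and order $\Theta(L)$.

## 6 A Worked Example

Take $L=5$, and arrange nodes $0,\dots,5$ either as two directed triangles $0\to1\to2\to0$ and $3\to4\to5\to3$, or as the hexagon $0\to1\to\dots\to5\to0$. Add edges $1\to v$ and $4\to v$. Give nodes $0$ and $3$ the feature $-2$, and attach to each an incoming path of length three from a new node of feature $3$. All other features are zero.

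Both inputs have output $2$. Color refinement cannot distinguish them, and the edge $(0,1)$ is 1-equivalent in the two. Its scores are:

| Input | Gradient | Occlusion | Shapley value |
|---|---|---|---|
| Triangles | $2(-2)+3=-1$ | $-2+3=1$ | $-\frac24+\frac35=\frac1{10}$ |
| Hexagon | $-2-2+3=-1$ | $-2-2+3=-1$ | $-\frac25-\frac25+\frac35=-\frac15$ |

In the triangles, one negative walk crosses the edge twice. In the hexagon, two negative walks cross it once each. Message passing cannot tell these situations apart, yet they give opposite signs under Occlusion.

## 7 Conclusion

The layerwise equivalence of He et al. extends to every explainer satisfying our axioms. At the input level of deep networks, it holds only for gradient type. Every other explainer has order either 2 or $\Theta(L)$, and message passing cannot approximate it in the worst case.

Our analysis has limitations. The constructions use directed graphs and deliberate cancellation, so they do not conflict with the similarities measured in [12] on trained models. They also leave room for sampling when an additive error is acceptable. We have not determined the best constant $\alpha$, or proved the classification when inputs are restricted to undirected graphs.

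## A Proofs

### A.1 Proof of Lemma 3.2

Applying the sign axiom to $\|\partial_ef\|_\infty\,\omega_e\pm f$ gives $|h_e(f)|\le\|\partial_ef\|_\infty$. Hence $\partial_ef\mapsto h_e(f)$ is a well-defined linear functional of norm one that sends $1$ to $1$. Its domain contains all polynomials, so it is dense in $C([0,1]^E)$. By the Riesz representation theorem, the functional is integration against a unique probability measure.

Take $E=\{0,\dots,n\}$ and $e=0$. By anonymity and uniqueness, these measures are consistent as $n$ grows and invariant under permutations of $1,\dots,n$. Kolmogorov's theorem gives a sequence $(T,\Omega_1,\Omega_2,\dots)$ with these marginals.

The pairs $(T,\Omega_i)$ are exchangeable. By de Finetti's theorem, they are i.i.d. given their limiting empirical distribution, which has the form $\delta_T\otimes\nu$. This proves the representation. In any such representation, $\nu$ is the limiting empirical distribution of the $\Omega_i$, so the law of $(T,\nu)$ is unique. Conversely, the formula satisfies the three axioms for every law. ∎

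### A.2 Proof of Propositions 4.1 and 4.2

Put $c=\mathbb E[M_1^{L-1}]$. By Lemma 3.2, a product of $L$ distinct variables gives each of them the score $c$, while its gradient gives each the score $1$. In the layerwise setting all monomials have this form, which proves Proposition 4.1.

At the input level, it follows that $h-c\cdot\mathrm{Grad}$ is a sum over walks that repeat an edge. Consecutive edges differ because $G$ has no loops. For $L\le4$, the possible walks are therefore

$$(u,v,u,v),\quad(w,u,w,u,v),\quad(w,u,v,u,v),\quad(u,v,w,u,v).$$

Each is determined by its form and one edge. After marking reverse edges and the neighbors of $v$, we can list them all in $O(m)$ time.

Each listed walk visits at most two nodes other than $v$. If $e$ is not incident to $v$, its correction depends only on the features and adjacencies of its endpoints and $v$. If $e$ is incident to $v$, its correction is a sum of such terms over one further node. Adjacency to $v$ and the feature of $v$ are definable with two variables, so both corrections are invariant under 1-equivalence. Section 6 proves the claim for $L=5$. ∎

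### A.3 A Construction for Occlusion Type

Let $h$ have occlusion type and let $L\ge5$. In (1), a walk with $\mu_e=\mu\ge1$ has weight $\mathbb E[\mu T^{\mu-1}S^{L-\mu}]$. Differentiating the binomial expansion of $T^\mu=(S+(T-S))^\mu$ with respect to $T$ gives

$$h_e=\sum_{j=1}^Lc_j\Gamma_j(e),\qquad c_j=j\,\mathbb E[(T-S)^{j-1}S^{L-j}],\qquad\Gamma_j(e)=\sum_\pi\binom{\mu_e(\pi)}{j}x_\pi.\tag{2}$$

Since $S\notin\{0,T\}$ with positive probability, $c_1>0$ and $c_3>0$. Set $p=2$ if $c_2\ne0$, and $p=3$ otherwise. Fix an integer $\xi$ with $c_p\xi>c_1$.

Let $H$ be $s$-layered with $s\ge2$, let $N\ge1$ be an integer, and let $\theta\in\mathbb R$. Put $\lambda=(p-1)(s+1)$ and $d=L-1-\lambda$. Assume that $d\ge2$, or that $d=N=1$. Build an input $G(H,N,\theta)$ as follows.

1. Replace each $a\in V_0$ by a *test edge* $e_a=(a^-,a^+)$. Edges into $a$ now enter $a^-$, and edges out of $a$ leave $a^+$. Give $a^-$ the feature $\xi$.
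2. Add $N$ internally disjoint *exit paths* of length $d$ from each $a^+$ to a new target $v$.
3. Add $N$ *entry paths* of length $\lambda$ into each $a^-$, using new nodes. Each starts at a node of feature $y_a=-(\xi t_a+\theta)/N$.

All other features are zero. Here $t_a$ is the total number of crossings of $e_a$, in the graph of step 1, by walks of length $\lambda+1$ that start at a node $b^-$. One forward and one backward pass compute all the $t_a$.

**Lemma A.1.** *In $G(H,N,\theta)$, we have $h_{e_a}=N(c_p\xi\gamma_a^{p-1}-c_1\theta)$.*

*Proof.* A walk with $x_\pi\ne0$ takes $\lambda+1$ steps and then follows an exit path. If it starts at some $b^-$, it makes exactly $p$ crossings of test edges. If it starts on an entry path, it makes exactly one. Thus $\Gamma_j(e_a)=0$ for $j>p$, and

$$\Gamma_1(e_a)=N\xi t_a+N^2y_a=-N\theta.$$

A walk crosses $e_a$ exactly $p$ times when it starts at $a^-$, follows $p-1$ cycles through $a$, and exits. Hence $\Gamma_p(e_a)=N\xi\gamma_a^{p-1}$. Substituting into (2), and recalling that $c_2=0$ when $p=3$, proves the lemma. ∎

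### A.4 A Construction for Shapley Type

A *skeleton* is a connected simple graph $X$ whose degrees are all 2 or 4, with a distinguished vertex $a_0$ of degree 2. We orient its $q$ edges along an Euler circuit.

An *instance* $Y$ on $X$ consists of a finite set $Y_a$ for each vertex and a relation $Y_{ab}\subseteq Y_a\times Y_b$ for each arc. A *solution* chooses one value at each vertex so that all relations hold. Let $\mathrm{sol}(Y)$ be the number of solutions, and $|Y|$ the total size of the sets and relations.

**Lemma A.2.** *For $L\ge2q+3$, one can construct in time $2^{O(q)}L|Y|$ an input $G(Y)$ with an edge $e^*=(u,v)$ such that every Shapley-type explainer satisfies*

$$h_{e^*}=K\cdot\mathrm{sol}(Y).$$

*The constant $K>0$ depends only on $h$, $X$, and $L$.*

*Proof.* Let $D$ consist of $a_0$ and the vertices of degree 4, and put $r=|D|$. Start with the edge $e^*=(u,v)$. For each $F\subseteq E(X)$ and $B\subseteq D$, add a separate *block*. Within it, put $n_a=2$ for $a\in B$ and $n_a=1$ otherwise, and create:

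- a *gate* edge $(a,y,i)^-\to(a,y,i)^+$ for each vertex $a$, value $y\in Y_a$, and index $1\le i\le n_a$;
- a *link* edge $(a,y,i)^+\to(b,y',i')^-$ for each $ab\in F$, each $(y,y')\in Y_{ab}$, and all $i,i'$;
- a separate exit path of length $L-2q-2$ from each $(a_0,y,i)^+$ to $u$.

Give each $(a_0,y,i)^-$ the feature $(-1)^{q-|F|}(-1)^{|B|}4^{r-|B|}$. All other features are zero.

A walk with $x_\pi\neq0$ crosses exactly $q$ links, and ends with an exit path followed by $e^*$. Its links trace a closed walk of length $q$ in $X$ from $a_0$. We evaluate (1) in three steps.

*Summing over $F$.* Fix $B$, and regard its blocks as subgraphs of the block with $F=E(X)$. A walk whose trace uses the arc set $U$ occurs once for each $F\supseteq U$, with the same multiplicities each time. The sum $\sum_{F\supseteq U}(-1)^{q-|F|}$ is $1$ if $U=E(X)$ and $0$ otherwise. So only walks tracing Euler circuits remain.

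*Summing over indices.* Such a walk makes two gate crossings at each $a\in D$. Apart from these and $e^*$, it crosses $L-1-2r$ edges, once each. Write $\kappa=M_2-M_1^2$ for the variance of $\nu$. Given $\nu$, the walk's weight in (1) is

$$M_1^{L-1-2r}\prod_{a\in D}\big(M_1^2+\kappa\,\mathbf 1[\text{both crossings at }a\text{ use the same gate}]\big).$$

Fix the circuit and the value used at each visit. Let $I_a$ indicate that the two values at $a$ agree. Summing over the two indices at $a$ turns its factor into $n_a^2M_1^2+n_a\kappa I_a$.

*Summing over $B$.* The sum with coefficients $(-1)^{|B|}4^{r-|B|}$ factors over $a\in D$, and the factor at $a$ is

$$4(M_1^2+\kappa I_a)-(4M_1^2+2\kappa I_a)=2\kappa I_a.$$

The surviving terms use one value at each vertex and satisfy the relation on every arc. For each circuit, they correspond exactly to the solutions of $Y$. Therefore $h_{e^*}=K\cdot\mathrm{sol}(Y)$ with

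$$K=2^r\,\mathrm{ec}(X)\,\mathbb E[\kappa^rM_1^{L-1-2r}],$$

where $\mathrm{ec}(X)\ge1$ counts directed Euler circuits from $a_0$. For Shapley type, $\kappa>0$ with positive probability, and $\kappa>0$ implies $M_1>0$. Hence $K>0$. ∎

### A.5 Proof of Theorem 4.4

It suffices to construct two inputs with designated test edges such that:

- all test edges, across both inputs, are $k$-equivalent;
- $h$ is positive on the test edges of one input and negative on those of the other;
- in each input, $h$ restricted to the remaining edges has norm at most $\varepsilon\|h\|_2$.

Indeed, $g$ then takes one value on all test edges. In one of the inputs, these edges contribute at most zero to $\langle g,h\rangle$. Cauchy–Schwarz bounds the rest by $\varepsilon\|g\|_2\|h\|_2$.

**Occlusion type.** Take $s=2$, $V_0=\{a,b\}$, and $|V_1|=2N$. Let $H_0$ consist of $N$ two-step routes from $a$ to $a$ and $N$ from $b$ to $b$, each through its own node of $V_1$. Let $H_1$ instead have $N$ routes from $a$ to $b$ and $N$ from $b$ to $a$. Use the inputs $G(H_i,N,N^{p-1})$. Since $L\ge9$, we have $d\ge2$.

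In both inputs $t_a=t_b=pN^{p-1}$, so all entry features equal $-(p\xi+1)N^{p-2}$. Group the nodes by role: tails of test edges, heads of test edges, $V_1$, each position on entry paths, each position on exit paths, and $v$. A node's role determines its label and its numbers of in- and out-neighbors of each role, in the same way in both inputs. The groups have matching sizes, and there are no reverse edges. Hence the four test edges are 1-equivalent.

We have $\gamma_a=\gamma_b=N$ in $H_0$ and $\gamma_a=\gamma_b=0$ in $H_1$. By Lemma A.1, the test scores are $N^p(c_p\xi-c_1)>0$ and $-N^pc_1<0$, respectively.

There are $2N^p$ walks from $a^-$ and $b^-$ and $2N^2$ walks from entry nodes, so $\sum_\pi|x_\pi|=O(N^p)$. Each other edge lies on one of $N$ paths that are permuted by automorphisms. The walks through it therefore have total absolute feature $O(N^{p-1})$. The weights in (1) are at most $L$, so its score is $O(N^{p-1})$. There are $O(N)$ such edges, giving norm $O(N^{p-1/2})$. Taking $N$ large completes this case.

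**Shapley type.** For every large $n$, there is a connected simple 4-regular graph with at most $n$ vertices and treewidth $\Omega(n)$ [5, Lemmas 2.1 and 2.3]. Subdividing one edge gives a skeleton with $q\le2n+1$ and no smaller treewidth. The triangle is a skeleton with $q=3$ and treewidth 2. Thus, for some absolute $\alpha>0$ and every $L\ge9$, there is a skeleton $X$ with $2q+3\le L$ and treewidth at least $\max(2,\alpha L)$. In particular, its treewidth is at least $k+1$.

Let $E(a)$ be the set of edges of $X$ at $a$. For $z\in\{0,1\}$, define an instance $Y^z$ by

$$Y^z_a=\Big\{y\in\mathbb F_2^{E(a)}:\sum_{e\in E(a)}y_e=z\,\mathbf 1[a=a_0]\Big\},\qquad Y^z_{ab}=\{(y,y'):y_{ab}=y'_{ab}\}.$$

The zero vectors solve $Y^0$. The instance $Y^1$ has no solution, since adding its parity equations would give $0=1$.

Put $c=\mathbb E[M_1^{L-1}]>0$. Multiply the features of $G(Y^z)$ by an integer $\xi$ with $\xi K>c$. Add a path of length $L-1$ into $u$, whose first node has feature $-1$ and whose other nodes have feature zero. Finally, glue $N$ copies of the result along $e^*$, which is the only test edge. Then

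$$h_{e^*}=N\big(\xi K\,\mathrm{sol}(Y^z)-c\big),$$

which is positive for $z=0$ and negative for $z=1$. The score of any other edge does not depend on $N$, so those scores have total norm $O(\sqrt N)$. It remains to prove that $e^*$ is $k$-equivalent in the two inputs.

We use two known characterizations.

*The bijective game* [13] is played with $k+1$ pairs of pebbles, two of which start on the endpoints of the given edges. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. The edges are $k$-equivalent exactly when Duplicator can keep the pebbled map a partial isomorphism forever.

*The cops-and-robber game* [24] is played on $X$. In each move, one cop is lifted and its destination is announced. The robber then runs along a path, possibly empty, that avoids the other cops, and must finish away from that destination. If the treewidth is at least $k+1$, the robber can evade $k+1$ cops forever.

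In our inputs, the nodes $u$, $v$, and those of the added paths do not depend on $z$. Duplicator maps them identically. Every other node is described by a vertex $a$, a value $y\in Y^z_a$, and a tag recording its copy, block, index, and position. We say that it lies *over* $a$.

For $J\in\mathbb F_2^{E(X)}$, the *shift by $J$* keeps the tag and replaces $y$ by $y+J|_{E(a)}$. Call $J$ *valid at $a$* if $\sum_{e\in E(a)}J_e=\mathbf 1[a=a_0]$. In that case, the shift is a bijection between the nodes over $a$ in the two inputs. Shifting preserves tags, equality of values, and the conditions $y_{ab}=y'_{ab}$. It therefore preserves labels, equality, and adjacency wherever it is valid.

Duplicator maintains a vector $J$ and a position from which the robber can evade, with three properties:

- each pebble over a vertex $a$ corresponds to a cop on $a$;
- $J$ is valid everywhere except at the robber's vertex;
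- the pebbled map agrees with the shift by $J$.

Initially $J=0$, the robber is at $a_0$, and no cops are placed.

Suppose Spoiler lifts a pair. For each vertex $a$, let $P_a$ be the robber's path if the freed cop announces $a$, and put $J_a=J+\mathbf 1_{P_a}$. Adding a path moves the one invalid vertex to the end of that path, which is not $a$. So $J_a$ is valid at $a$. Duplicator's bijection shifts the nodes over each $a$ by $J_a$.

If Spoiler picks a node over $a$, Duplicator makes the corresponding cop and robber moves and replaces $J$ by $J_a$. Since $P_a$ avoids the other cops, the shift is unchanged on the other pebbled nodes. If Spoiler picks any other node, the cop stays off the graph and $J$ is unchanged. All three properties persist, so Duplicator wins. ∎

### A.6 Proof of Theorem 4.3

The lower bounds follow from Theorem 4.4 with $g=h$ and $\varepsilon=1/2$. We prove the upper bounds.

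*Gradient type.* Every walk has at least two distinct edges. The expression inside the expectation in (1) is therefore $0$ when $S=0$, and it is $\mu_eT^{L-1}$ when $S=T$. In both cases it equals $\mu_eS^{L-1}$. So $h=\mathbb E[S^{L-1}]\cdot\mathrm{Grad}$, which backpropagation computes.

*Occlusion type.* Let $e=(a,b)$, and let $x_a^{(\ell)}$ be the embedding of $a$ after $\ell$ layers. Cutting a walk at $j$ chosen crossings of $e$ gives

$$\Gamma_j(e)=\sum_{\ell_0+\dots+\ell_j=L-j}x_a^{(\ell_0)}\,(A^{\ell_1})_{ba}\cdots(A^{\ell_{j-1}})_{ba}\,(A^{\ell_j})_{bv}.\tag{3}$$

Message passing computes the first and last factors. The middle factors are invariant under 2-equivalence, by induction on the three-variable recursion $(A^{\ell+1})_{ba}=\sum_w(A^\ell)_{bw}A_{wa}$. By (2), the order is at most 2.

*Shapley type.* Group the walks in (1) by the first position at which they cross $e$. Each term is determined by the labels, adjacencies, and equalities of the walk's $L+1$ nodes, two of which are the endpoints of $e$. Counting logic with $L+1$ variables determines the number of walks of each such kind. So the order is at most $L$. ∎

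### A.7 Proof of Theorem 4.5

Alice and Bob hold sets $P,Q\subseteq[n]^2$. Deciding whether they intersect requires $\Omega(n^2)$ bits of randomized communication [14].

We use the standard encoding of this problem as cycle detection. Form a 4-layered graph $H$ whose layers are copies of $[n]$. Join $V_1$ to $V_2$, and $V_3$ to $V_0$, by identity matchings. Join $a\in V_0$ to $b\in V_1$ when $(a,b)\in P$, and $b\in V_2$ to $a\in V_3$ when $(a,b)\in Q$. Then $H$ has a 4-cycle exactly when $P\cap Q\ne\emptyset$.

For occlusion type, use $G(H,1,1)$, which is defined for $L\ge12$. For Shapley type, regard $H$ as an instance $Y$ on the 4-cycle skeleton and use $G(Y)$, with test edge $e^*$. By Lemmas A.1 and A.2, some test edge has a positive score exactly when the sets intersect. Both inputs have $O(n)$ nodes and $O(\log n)$-bit integer features.

Bob simulates the nodes arising from $V_2\cup V_3$. Alice simulates the rest, including the endpoints of all test edges. Only $O(n)$ edges cross between them. The features $y_a$ depend on both sets, but the forward and backward passes that compute them exchange only $O(n\log n)$ bits. Simulating the algorithm exchanges $O(nR\beta)$ more. Hence $nR\beta+n\log n=\Omega(n^2)$, and $R\beta=\Omega(n)$. ∎

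### A.8 Proof of Theorem 4.6

Part 1 follows from the formula for gradient type in A.6, which holds for every $L\ge2$. For $L=1$, every explainer equals the gradient.

For part 2, equations (2) and (3) give all scores in $O(m)$ time once we know $(A^\ell)_{ba}$ for each edge $(a,b)$ and each $1\le\ell\le L-2$. Fix $\ell$, and build an $(\ell+2)$-layered graph with $V_0=E$ and with $V_1,\dots,V_{\ell+1}$ copies of $V$. Connect consecutive copies according to $A$. Join each $(a,b)\in V_0$ to $b\in V_1$, and join $a\in V_{\ell+1}$ to $(a,b)$. This graph has size $O(m)$, and $\gamma_{(a,b)}=(A^\ell)_{ba}$. One forward pass per node of $V_0$ finds these counts in $O(m^2)$ time.

Conversely, for $L\ge2s+4$ we can build $G(H,1,1)$ from an $s$-layered $H$ in linear time. By Lemma A.1, the score of $e_a$ is $c_p\xi\gamma_a^{p-1}-c_1$. It determines $\gamma_a$, and is positive exactly when $\gamma_a\ge1$.

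For part 3, deciding a binary constraint problem on a connected 4-regular constraint graph is W[1]-hard with the number of variables as parameter. This is [5, Corollary 2.12(1)], whose hard constraint graphs are expanders and hence connected. Subdivide one constraint using a new variable and an equality relation. This gives an equivalent instance $Y$ on a skeleton. With $L=2q+3$, Lemma A.2 is a parameterized reduction from its solvability to the question whether $h_{e^*}>0$. ∎
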